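# The Complexity of the Divide Step in Sparse Inverse Covariance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide-and-conquer solvers for the $\ell_1$-regularized Gaussian likelihood cluster the variables, solve each cluster separately, and start the full solver from the resulting block-diagonal matrix. We determine how well the clusters can be chosen in polynomial time, when a balanced partition is judged by the objective gap of this starting point. At a fixed regularization level, it is NP-hard to tell whether some bisection of the $p$ variables has gap at most $p^\varepsilon$ or every balanced partition has gap $\Omega(p)$, the largest possible order. The same separation holds for the squared Frobenius distance to the solution. When the solution has condition number at most $\kappa$, approximating the best gap within $\Omega(\kappa/\log\kappa)$ is NP-hard. We also give clustering algorithms with ratios $O(p)$ and $O(\kappa\sqrt{\log p})$. The optimal exponent is therefore exactly one, both in the dimension and in the condition number.

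## 1 Introduction

Let $S\succeq0$ be the sample covariance of $n$ observations of a $p$-dimensional Gaussian vector. For $\lambda>0$, the graphical lasso estimates the inverse covariance by

$$\Theta^*=\arg\min_{\Theta\succ0}f(\Theta),\qquad f(\Theta)=-\log\det\Theta+\operatorname{tr}(S\Theta)+\lambda\sum_{i,j}|\Theta_{ij}|.\tag{1}$$

Standard solvers take cubic time per iteration, so it is natural to break (1) into smaller problems.

It was shown in [12, 18] that (1) decomposes exactly along the components of the graph $\{|S_{ij}|>\lambda\}$. That graph often has a giant component. Hsieh, Dhillon, Ravikumar and Banerjee [11] therefore proposed to cut it, and to use the block-diagonal solution $\bar\Theta$ as a warm start. Their central question is how to choose the partition. They bound $\|\bar\Theta-\Theta^*\|_F$ through the thresholded entries that are cut, and they reduce this bound by normalized cut. Later work gives conditions under which thresholding reveals the support of $\Theta^*$ [5], or under which clustering recovers true components [17]. To our knowledge, no previous result compares the warm start of a computed partition with that of the best partition.

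General partitioning theory suggests that a good guarantee should exist. Once the balance constraint is relaxed, graph cuts can be approximated within $O(\sqrt{\log p})$ [2]. Every symmetric submodular function, including mutual information, can be approximated within $O(\sqrt{p/\log p})$ [16]. In the other direction, constant factors are NP-hard for sparsest cut [13], while the much stronger hardness in [1] relies on perfect balance.

In this paper we show that the divide step is harder than all of these relaxed problems, and we find its approximation threshold.

- **Lower bounds.** Ratios $p^{1-\varepsilon}$ and $\Omega(\kappa/\log\kappa)$ are NP-hard. Under the Exponential Time Hypothesis (ETH), even $p/\log^Cp$ is impossible for some constant $C$. These bounds hold even if the algorithm is given $\Theta^*$, may use any number of clusters, and may leave 99% of the variables in one cluster.
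- **Upper bounds.** Ratios $O(p)$ and $O(\kappa\sqrt{\log p})$ are achievable. By comparison, the normalized cut criterion of [11], optimized exactly, can lose a factor $\Omega(p^2)$.

The hardness comes from an effect that cuts do not measure. When strongly and weakly loaded variables share a factor, the solution depends on their *proportion*. A cluster with the wrong proportion incurs a constant error per variable, even if almost no mass of $\Theta^*$ is cut. Preserving many proportions at once is a discrepancy problem.

The choice of set splitting as the source of hardness follows work on discrepancy [4]. Enforcing consistency by expanders goes back to [14], and our algorithm uses uncrossing as in [6]. Both of our algorithms use $\Theta^*$. Their role is to show that the lower bounds are tight, and they are not proposed as faster solvers.

Section 2 sets up the framework, Section 3 proves the main results, and Section 4 examines existing clustering criteria.

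## 2 The Divide and Conquer Framework

Let $\mathcal V=\{1,\dots,p\}$. For $T\subseteq\mathcal V$, write $X_T$ for the principal submatrix of $X$, $X_{T,T^c}$ for the off-diagonal block, and $\mathbf 1_T$ for the indicator vector. Put $W^*=(\Theta^*)^{-1}$, $\kappa=\|W^*\|_2\|\Theta^*\|_2$ and $s=\max_iS_{ii}$.

Let $\Theta^{(T)}$ solve (1) with input $S_T$. By duality [3], its objective value is $|T|+F(T)$, where

$$F(T)=\max\{\log\det W:\ W\succ0,\ |W_{ij}-S_{ij}|\le\lambda\ \text{ for } i,j\in T\},\tag{2}$$

and the maximizer is $(\Theta^{(T)})^{-1}$. The solution $\Theta^*$ is characterized by two conditions: $W^*$ is feasible for (2), and $W^*_{ij}-S_{ij}=\lambda\operatorname{sign}\Theta^*_{ij}$ whenever $\Theta^*_{ij}\neq0$. Consequently

$$f(\Theta)\ge-\log\det\Theta+\operatorname{tr}(W^*\Theta),\tag{3}$$

with equality if every nonzero entry of $\Theta$ has the same sign as the corresponding entry of $\Theta^*$.

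A partition $\{\mathcal V_1,\dots,\mathcal V_k\}$ gives the matrix $\bar\Theta$ with diagonal blocks $\Theta^{(\mathcal V_l)}$. It minimizes $f$ among block-diagonal matrices. The **gap** of the partition is

$$g=f(\bar\Theta)-f(\Theta^*)=\sum_lF(\mathcal V_l)-F(\mathcal V)=\log\det\Theta^*-\log\det\bar\Theta.\tag{4}$$

We write $g(T)$ for the gap of $\{T,T^c\}$. Hadamard's inequality and the feasibility of $S+\lambda I$ show that every partition satisfies

$$g\le p\log(1+s/\lambda).\tag{5}$$

Classical matrix inequalities that we cite by name can be found in [10].

### 2.1 Balanced and hierarchical partitions

A partition is **$\alpha$-balanced** if every cluster has at most $(1-\alpha)p$ elements. A set $T$ is $\alpha$-balanced if $\{T,T^c\}$ is. A bisection has two equal clusters.

Refining a partition cannot decrease its gap. For $\alpha\le1/3$, every $\alpha$-balanced partition refines an $\alpha$-balanced bipartition. To see this, take a cluster of size at least $\alpha p$ if there is one, and otherwise merge clusters until that size is first reached. Lower bounds on the gap for two clusters therefore cover $k$-way and hierarchical schemes.

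## 3 Main Results: Approximability of the Divide Step

### 3.1 Bounding the gap

We first recall the exact decomposition.

**Theorem 1** ([12, 18]). *If $|S_{ij}|\le\lambda$ for all $i,j$ in different clusters, then $\bar\Theta=\Theta^*$.*

For a general split, let $\rho_k\in[0,1)$ be the singular values of $(W^*_T)^{-1/2}W^*_{T,T^c}(W^*_{T^c})^{-1/2}$. Define

$$c(T)=\log\det W^*_T+\log\det W^*_{T^c}-\log\det W^*=-\sum_k\log(1-\rho_k^2).$$

This is twice a Gaussian mutual information, so it is nonnegative, symmetric and submodular. With $\circ$ denoting the entrywise product, also define

$$Q(z)=z^\top(W^*\circ\Theta^*-I)z,\qquad H(T)=\sum_{i\in T,\,j\notin T}(|S_{ij}|-\lambda)_+\,|\Theta^*_{ij}|,$$

and put $Q(T)=Q(\mathbf 1_T)$. The form $Q$ is positive semidefinite by Fiedler's inequality $W\circ W^{-1}\succeq I$.

**Theorem 2.** *For every $T$,*

$$\frac{\|\Theta^*_{T,T^c}\|_F^2}{\|\Theta^*\|_2^2}\le c(T)\le g(T)\le2Q(T)\le2(e^{c(T)}-1),\tag{6}$$

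$$g(T)\le2H(T)\le2\kappa\,g(T).\tag{7}$$

*Proof.* Change bases within $T$ and within $T^c$ so that $W^*$ becomes a direct sum of ones and $2\times2$ correlation matrices with off-diagonal entries $\rho_k$. Inverting these blocks shows that $\Theta^*$ yields the same numbers $\rho_k$. Hence

$$\|W^*_{T,T^c}\|_F^2\le\|W^*\|_2^2\sum_k\rho_k^2,\qquad\|\Theta^*_{T,T^c}\|_F^2\le\|\Theta^*\|_2^2\sum_k\rho_k^2.\tag{8}$$

The same decomposition, together with $\sum_jW^*_{ij}\Theta^*_{ij}=1$, gives

$$Q(T)=\operatorname{tr}(W^*_T\Theta^*_T)-|T|=\sum_k\frac{\rho_k^2}{1-\rho_k^2}=-\sum_{i\in T,\,j\notin T}W^*_{ij}\Theta^*_{ij}.$$

The first inequality of (6) follows from (8) and $\sum\rho_k^2\le c(T)$. The second holds because $W^*_T$ and $W^*_{T^c}$ are feasible for (2).

For the third, let $\Theta'$ be the block-diagonal part of $\Theta^*$. It attains equality in (3), and $\det\Theta'\ge\det\Theta^*$ by Fischer's inequality. Thus
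$$g(T)\le f(\Theta')-f(\Theta^*)\le\operatorname{tr}(W^*\Theta')-p=2Q(T).$$
The fourth follows from $\sum(e^{z_k}-1)\le e^{\sum z_k}-1$ for $z_k\ge0$.

The optimality conditions give $-W^*_{ij}\Theta^*_{ij}\le(|S_{ij}|-\lambda)_+|\Theta^*_{ij}|$, so $Q(T)\le H(T)$. They also give $(|S_{ij}|-\lambda)_+\le|W^*_{ij}|$. By Cauchy–Schwarz and (8), $H(T)\le\kappa\sum\rho_k^2\le\kappa g(T)$. This proves (7). □

The next lemma connects the gap to the Frobenius distance used in [11].

**Lemma 1.** *(a) Every partition satisfies $\|\bar\Theta-\Theta^*\|_F\le\|\Theta^*\|_2(2g+1)$.*

*(b) For positive definite matrices $A,A'$ of the same order,*
$$\log\det A-\log\det A'\le\tfrac32\big(\|A-A'\|_F\operatorname{tr}(A'^{-1})\big)^{2/3}.$$

*Proof.* (a) Let $x_k$ be the eigenvalues of $(W^*)^{1/2}\bar\Theta(W^*)^{1/2}$, and let $r^2=\sum(x_k-1)^2$. By (3),
$$g\ge\sum_k(x_k-1-\log x_k)\ge\sum_k\frac{(x_k-1)^2}{2\max(1,x_k)}\ge\frac{r^2}{2(1+r)}\ge\frac{r-1}2.$$
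Now use $\|\bar\Theta-\Theta^*\|_F\le\|\Theta^*\|_2\,r$.

(b) Let $\mu_k,\mu_k'$ be the sorted eigenvalues. Since $\log(1+z)\le\frac32z^{2/3}$ for $z\ge0$, the left side is at most $\frac32\sum(|\mu_k-\mu'_k|/\mu'_k)^{2/3}$. Apply Hölder's inequality with exponents $3$ and $3/2$, and then the Hoffman–Wielandt inequality. □

### 3.2 Hardness of choosing the partition

An instance of *2-2 set splitting* consists of $m$ four-element subsets that cover a ground set. A two-coloring *splits* a set if it gives each color to exactly two of its elements.

**Theorem 3** ([8]). *There is a constant $\gamma\in(0,1)$ for which it is NP-hard to distinguish YES instances, where some coloring splits every set, from NO instances, where every coloring leaves at least $\gamma m$ sets unsplit.*

Our main result is the following reduction.

**Theorem 4.** *Fix a rational $\lambda\in(0,1/32]$ and $\alpha\in(0,1/3]$. There are constants $\nu>0$ and $N_0$ with the following property. Given a set splitting instance and an integer $N\ge N_0$, put $p=20Nm$. In time polynomial in $p$ one can compute a rational matrix $S\succeq0$ with diagonal entries in $[1/2,2]$, together with its exact solution $\Theta^*$, such that $\|\Theta^*\|_2\le2$, $\kappa\le4N$, and:*

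*(i) For a YES instance, some bisection has $g\le m\log(1+N)$.*

*(ii) For a NO instance, every $\alpha$-balanced partition has $g\ge\nu p$ and $\|\bar\Theta-\Theta^*\|_F^2\ge\nu p$. Moreover, every $\alpha$-balanced set $T$ has $\|\Theta^{(T)}-\Theta^*_T\|_F^2\ge\nu p$.*

The last assertion concerns each sub-problem separately, so it also applies when sub-problems overlap.

*Proof.* We construct $\Theta^*$ first, and then choose $S$ so that $\Theta^*$ is optimal.

**Step 1: the variables.** Create one *block* for each element of the ground set, and two *anchor blocks*. For each set $e$:

- each of its four element blocks receives $4N$ new variables, and these $16N$ variables form $X_e$;
- each anchor block receives $2N$ new variables, and these $4N$ variables form $Y_e$.

Each batch of new variables is divided into pairs of *twins*.

On the twin pairs of each block, place a connected graph with maximum degree 3 and edge expansion bounded below by an absolute constant. Such graphs of every size can be obtained from explicit expanders [9] by replacing vertices with cycles and subdividing edges a bounded number of times. Let $L$ be the Laplacian of their disjoint union, and set

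$$B=I+\frac1{12}L\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

Then $I\preceq B\preceq2I$, and $B$ has no entries between different blocks. Each row has at most 8 nonzero entries. The nonzero off-diagonal entries have magnitude in $[1/12,1/4]$. Finally, $Bz=z$ whenever $z$ takes equal values on twins.

Let $\operatorname{cut}(T)$ count the pairs $i\in T$, $j\notin T$ with $B_{ij}\ne0$. The support graph of $B$ on a block contains two copies of an expander joined by a perfect matching, so it is an expander too. Let $T^\circ$ be the union of the blocks that have more than half of their variables in $T$. Then, for an absolute constant $h\in(0,1]$,

$$\operatorname{cut}(T)\ge h\,|T\triangle T^\circ|.\tag{9}$$

**Step 2: the solution.** Put

$$v_e=\mathbf 1_{X_e}+2\cdot\mathbf 1_{Y_e},\qquad a_e=\frac{v_e}{\sqrt{32N}},\qquad b_e=\frac{\mathbf 1_{X_e}-2\cdot\mathbf 1_{Y_e}}{\sqrt{32N}},\qquad\theta=\frac{32\lambda N}{1+32\lambda N}.$$

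The vectors $a_e,b_e$ are orthonormal and fixed by $B$. Define

$$\Theta^*=B-\theta\sum_e(a_ea_e^\top-b_eb_e^\top).\tag{10}$$

Its entries equal $-\theta/(8N)$ between $X_e$ and $Y_e$, and agree with $B$ elsewhere. It has eigenvalue $1-\theta$ on $a_e$ and $1+\theta$ on $b_e$, and it acts as $B$ on the orthogonal complement of these vectors. Thus $0\prec\Theta^*\preceq2I$ and $\kappa\le2(1+N)\le4N$. Its inverse is

$$W^*=R+\lambda\sum_ev_ev_e^\top,\qquad R=\Big(B+\theta\sum_eb_eb_e^\top\Big)^{-1}=B^{-1}-\frac{\theta}{1+\theta}\sum_eb_eb_e^\top.\tag{11}$$

Here $\frac12I\preceq R\preceq I$. Note that $W^*$ is constant on each $X_e\times Y_e$.

**Step 3: the input.** Define

$$S_{ij}=\begin{cases}W^*_{ij}-\lambda\operatorname{sign}\Theta^*_{ij}&\text{if }\Theta^*_{ij}\ne0,\\ W^*_{ij}+7\lambda/8&\text{if }\Theta^*_{ij}=0\text{ and }i,j\text{ lie in the same }X_e\text{ or the same }Y_e,\\ W^*_{ij}&\text{otherwise.}\end{cases}\tag{12}$$

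The optimality conditions hold by construction, and $S_{ii}\in[1/2,1+3\lambda]$.

To see that $S\succeq0$, write $S=R+\sum_e\Gamma_e+\Delta$. Here $\Gamma_e$ equals $15\lambda/8$ within $X_e$, $39\lambda/8$ within $Y_e$, $3\lambda$ between them, and zero elsewhere. It is positive semidefinite because $15\cdot39/64>9$. The remainder $\Delta$ is supported on the support of $B$ and has entries of magnitude at most $2\lambda$. Hence $\|\Delta\|_2\le16\lambda\le1/2$, and $R+\Delta\succeq0$.

**Step 4: YES instances.** Take a coloring that splits every set. Let $T$ consist of one anchor block and the element blocks of one color. Then $T$ contains exactly half of each $X_e$ and half of each $Y_e$, so it defines a bisection.

Form $\Theta'$ from $\Theta^*$ by changing only the entries between $X_e$ and $Y_e$, for each $e$. Delete those that cross the bisection and double the others. The result is block-diagonal.

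It has the form (10) with $2m$ orthonormal pairs in place of $m$, namely the restrictions of $\sqrt2a_e,\sqrt2b_e$ to $T$ and to $T^c$. These are again fixed by $B$. Therefore $\Theta'\succ0$ and
$$\det\Theta'=(1-\theta^2)^m\det\Theta^*.$$

The sum of the entries over each $X_e\times Y_e$ is unchanged, and $W^*$ is constant there. Hence $\operatorname{tr}(W^*\Theta')=p$. Equality holds in (3), so

$$g(T)\le f(\Theta')-f(\Theta^*)=-m\log(1-\theta^2)\le m\log(1+N).$$

**Step 5: in a NO instance, every balanced set cuts many edges or distorts many proportions.** Define

$$\operatorname{imb}(T)=\sum_e\big|\,|T\cap X_e|-4|T\cap Y_e|\,\big|.$$

There are three cases for the union of blocks $T^\circ$.

- If it contains neither anchor, then $\operatorname{imb}(T^\circ)=|T^\circ|$.
- If it contains both, then $\operatorname{imb}(T^\circ)=p-|T^\circ|$.
- If it contains exactly one, color each element by whether its block lies in $T^\circ$. Every unsplit set contributes at least $4N$, so $\operatorname{imb}(T^\circ)\ge\gamma p/5$.

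Let $r=|T\triangle T^\circ|$. Since $\operatorname{imb}(T^\circ)\le\operatorname{imb}(T)+4r$, all three cases give
$$\min(|T|,|T^c|)\le(5/\gamma)(\operatorname{imb}(T)+4r)+r.$$
By (9), every $\alpha$-balanced $T$ therefore satisfies

$$\operatorname{imb}(T)+\operatorname{cut}(T)\ge\delta p,\qquad\delta=\alpha\gamma h/21.\tag{13}$$

**Step 6: distorted proportions change the sub-problem.** We need the following lemma.

**Lemma 2.** *For every $T$, every $0<t\le1/100$ and $N\ge3$,*
$$F(T)-\log\det W_T^*\ge2\lambda t\operatorname{imb}(T)-4t\operatorname{cut}(T)-37t^2|T|-3m\log N.$$

*Proof of Lemma 2.* We shift loading between $X_e$ and $Y_e$ while keeping the product of the two loadings fixed. Let $\sigma_e$ be the sign of $|T\cap X_e|-4|T\cap Y_e|$, and put

$$\tilde v_e=\exp(-\sigma_et)\mathbf 1_{X_e}+2\exp(\sigma_et)\mathbf 1_{Y_e},\qquad M=\lambda\sum_e(\tilde v_e\tilde v_e^\top-v_ev_e^\top).$$

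An entry $M_{ij}$ vanishes unless $i,j$ lie in the same $X_e$ or the same $Y_e$. Also $|M_{ij}|\le12\lambda t\le\lambda/8$. Let $M^\circ$ be the restriction of $M$ to the support of $B$, including the diagonal. Then $\|M^\circ\|_2\le96\lambda t\le3t$.

The matrix $\tilde W=W^*+M-M^\circ$ differs from $W^*$ only in the second case of (12), and there by at most $\lambda/8$. By (11), $\tilde W\succeq R-M^\circ\succ0$. Hence $\tilde W_T$ is feasible for (2).

The eigenvalues of $(R_T)^{-1}M^\circ_T$ have magnitude at most $6t$. Using $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$, we obtain

$$F(T)\ge\log\det R_T-\operatorname{tr}\big((R_T)^{-1}M^\circ_T\big)-36t^2|T|.\tag{14}$$

Next we replace $(R_T)^{-1}$ by $B_T$. With $B'=R^{-1}=B+\theta\sum b_eb_e^\top$,
$$(R_T)^{-1}=B'_T-B'_{T,T^c}(B'_{T^c})^{-1}B'_{T^c,T}.$$
The matrix $B'_T-B_T$ is positive semidefinite with trace at most $m$. The subtracted term is positive semidefinite with trace at most $\|B'_{T,T^c}\|_F^2\le\operatorname{cut}(T)+2m$. Therefore

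$$\operatorname{tr}\big((R_T)^{-1}M_T^\circ\big)\le\operatorname{tr}(B_TM^\circ_T)+3t\big(\operatorname{cut}(T)+3m\big).\tag{15}$$

The columns of $M$ take equal values on twins, so $BM=M$. This gives

$$\operatorname{tr}(B_TM_T^\circ)=\sum_{i\in T}M_{ii}-\sum_{i\in T,\,j\notin T}B_{ij}M_{ij}\le-2\lambda t\operatorname{imb}(T)+t^2|T|+t\operatorname{cut}(T),\tag{16}$$

where we used $\exp(z)-1\le z+z^2$ for $|z|\le1$, and $16\lambda\le1$.

Finally, $W_T^*-R_T$ is positive semidefinite with rank at most $m$ and norm at most $N$. Thus $\log\det W^*_T\le\log\det R_T+m\log(1+2N)$. Combining this with (14)–(16) and $9t+\log(1+2N)\le3\log N$ proves the lemma. □

**Step 7: conclusion for NO instances.** Let $T$ be $\alpha$-balanced. Since $\det\Theta^*_T=\det W^*_{T^c}/\det W^*$,

$$d(T):=\log\det\Theta_T^*-\log\det\Theta^{(T)}=F(T)-\log\det W_T^*+c(T).$$

By (6), $c(T)\ge\operatorname{cut}(T)/576$. Take $t=\lambda\delta/200$, so that $1/576-4t\ge2\lambda t$. Lemma 2 and (13) give

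$$d(T)\ge(2\lambda t\delta-37t^2)p-3m\log N\ge\Big(\frac{\lambda^2\delta^2}{200}-\frac{3\log N}{20N}\Big)p.$$

For a large enough $N_0$, this is at least $\lambda^2\delta^2p/400$.

We have $g(T)-d(T)=F(T^c)-\log\det W^*_{T^c}\ge0$, so $g(T)=\Omega(p)$. By Section 2.1, the same bound holds for every $\alpha$-balanced partition.

The inverses of $\bar\Theta$ and $\Theta^{(T)}$ have trace at most $2p$. Applying Lemma 1(b) to (4) and to $d(T)$ gives both Frobenius bounds, for a suitable $\nu>0$. □

**Corollary 1.** *Fix $\lambda,\alpha$ as in Theorem 4, and $\varepsilon>0$. Consider polynomial-time algorithms that may return any $\alpha$-balanced partition and are compared only with the best bisection.*

*(a) Unless P = NP, none approximates $g$, or $\|\bar\Theta-\Theta^*\|_F^2$, within $p^{1-\varepsilon}$.*

*(b) Unless P = NP, for every large constant $K$ the ratio for $g$ on inputs with $\kappa\le K$ is $\Omega(K/\log K)$.*

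*(c) Under ETH, there is a constant $C$ such that none approximates $g$ within $p/\log^Cp$.*

*(d) Suppose the input is the sample covariance of $n$ independent Gaussian observations, where $n=n(p)\le p$ is efficiently computable and $n/\log p\to\infty$. Unless NP $\subseteq$ BPP, no algorithm approximates $g$ within $o(\sqrt{n/\log p})$ with high probability for every population covariance.*

*Proof.* The losses of a returned partition can be computed to high precision by convex programming [7]. It therefore suffices to separate the two cases of Theorem 4 by the stated ratios.

(a) Take $N$ to be a large fixed power of $m$. By (i) and Lemma 1(a), both losses are at most $p^{\varepsilon/2}$ in the YES case.

(b) Take $N=\lfloor K/4\rfloor$. The two cases differ by the factor $20\nu N/\log(1+N)$.

(c) ETH and Theorem 3 give a $\beta>0$ for which the two cases cannot be distinguished in time $2^{O(m^\beta)}$. Take $N=2^{\lceil m^\beta\rceil}$. Then $m\log(1+N)$ is polylogarithmic in $p$.

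(d) Take $N=m^2$ and sample from $\mathcal N(0,S)$. With high probability, every entry of the sample covariance is within $\xi=O(\sqrt{\log p/n})$ of $S$ [15]. For either input, a sub-problem solution satisfies $\lambda\sum|\Theta_{ij}|=|T|-\operatorname{tr}(S_T\Theta)\le|T|$. Substituting each solution into the other objective shows that $F(T)$ changes by at most $\xi|T|/\lambda$. The two cases now have gaps $O(p\sqrt{\log p/n})$ and $\Omega(p)$. □

### 3.3 Clustering algorithm

By (5), any bisection has ratio $O(p)$ unless the optimal gap is small. In that case, (6) lets us use the submodularity of $c$ together with the quadratic structure of $Q$. Algorithm 1 does this for a guess $\tau$ of the optimum. All of its minimizations are submodular, so they take polynomial time [7].

---

**Algorithm 1:** Clustering with a target gap

**Input:** $W^*$ and $\tau\in(0,1]$. **Output:** a set $T$.

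1. For each pair $\{i,j\}$, find a split $\{A_{ij},A_{ji}\}$ that minimizes $c$ subject to $i\in A_{ij}$ and $j\in A_{ji}$. If one of these is $\frac1{20}$-balanced and has $c\le\tau$, return it.
2. Let $Z$ consist of those $i$ for which some $A_{ij}$ has $c(A_{ij})\le\tau$ and $|A_{ij}|<p/20$. Call one such set $A_i$.
3. Find $U\subseteq Z$ minimizing $c(U)-6\tau|U|/p$. Put $U'=\bigcup_{i\in U}A_i$.
4. Go through all pairs $A,A'$ of the sets $A_i$, $i\in U$. If $c(A\setminus A')\le c(A)$, replace $A$ by $A\setminus A'$. Otherwise replace $A'$ by $A'\setminus A$.
5. List the resulting sets by decreasing size as $C_1,\dots,C_{2r}$, adding an empty set if necessary.
6. Start from $z=\frac12\mathbf 1_{U'}$. For $k=1,\dots,r$, add $\pm\frac12(\mathbf 1_{C_{2k-1}}-\mathbf 1_{C_{2k}})$, choosing the sign that gives the smaller $Q(z)$. Return the set with indicator $z$.

---

**Theorem 5.** *Let OPT be the least gap of a $\frac13$-balanced partition. For every rational $S\succeq0$ and $\lambda>0$, one can find a $\frac1{20}$-balanced set $T$ such that:*

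*(a) $g(T)\le O\big(p\log(2+s/\lambda)\big)\cdot\mathrm{OPT}$, in deterministic polynomial time;*

*(b) $g(T)\le O(\kappa\sqrt{\log p})\cdot\mathrm{OPT}$, in randomized polynomial time.*

*Proof.* If every component of $\{|S_{ij}|>\lambda\}$ has at most $2p/3$ vertices, Theorem 1 and Section 2.1 give a balanced split with gap zero. Otherwise an optimal split $T^*$ separates some pair with $|S_{ij}|>\lambda$, and

$$\mathrm{OPT}\ge c(T^*)\ge\frac{(W^*_{ij})^2}{W^*_{ii}W^*_{jj}}\ge\frac{(|S_{ij}|-\lambda)^2}{(s+\lambda)^2}.\tag{17}$$

Polynomially many bits of precision therefore make all numerical errors negligible compared with OPT, and we suppress them.

For (b), note that $H$ is the cut function of a weighted graph. The balanced separator algorithm of [2] finds a $\frac1{20}$-balanced cut within $O(\sqrt{\log p})$ of the best $\frac13$-balanced cut. Now apply (7).

For (a), run Algorithm 1 for $\tau=1,\frac12,\frac14,\dots$, down to the smallest positive bound that (17) can give. Return the best of the balanced outputs and one arbitrary balanced split. If $\mathrm{OPT}>1/2$, the claim follows from (5). Otherwise consider a run with $\mathrm{OPT}\le\tau\le2\,\mathrm{OPT}$.

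If line 1 returns, then $g\le2(e^\tau-1)\le4\tau$ by (6). Suppose it does not. For $i\in T^*$ and $j\notin T^*$ we have $c(A_{ij})\le c(T^*)\le\tau$, so $i\in Z$ or $j\in Z$. Hence $Z$ contains $T^*$ or its complement. The minimum in line 3 is then at most $\tau-2\tau$, which gives
$$|U|\ge p/6,\qquad c(U)\le5\tau.$$

Add the sets $A_i$, $i\in U$, to $U$ one at a time. If $U''$ is the current set and $A_i=A_{ij}$, then $U''\cap A_i$ separates $i$ from $j$. Thus $c(U''\cap A_i)\ge c(A_i)$, and submodularity gives $c(U''\cup A_i)\le c(U'')$. It follows that $c(U')\le5\tau$.

Symmetry and submodularity imply $c(A\setminus A')+c(A'\setminus A)\le c(A)+c(A')$. So line 4 never increases the value of $c$ on any set. It preserves the union, and sets that have become disjoint stay disjoint. The $C_k$ therefore partition $U'$, with $c(C_k)\le\tau$ and $|C_k|<p/20$.

Line 6 selects one set from each consecutive pair. Consequently $\big||T|-|U'|/2\big|\le|C_1|/2<p/40$, and $T$ is $\frac1{20}$-balanced. The better sign in each step is at least as good as the average of the two signs. Since $Q$ is positive semidefinite, (6) gives

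$$Q(T)\le\tfrac14Q(U')+\tfrac12\sum_kQ(C_k)\le\tfrac14(e^{5\tau}-1)+\tfrac p2(e^\tau-1)\le(37+p)\tau.$$

Hence $g(T)\le2Q(T)\le4(p+37)\,\mathrm{OPT}$. □

For fixed $\lambda\le1/32$ and bounded variances, Corollary 1 and Theorem 5 determine the optimal ratio for the gap up to $p^{o(1)}$ if P $\ne$ NP, and up to polylogarithmic factors under ETH. For the Frobenius distance we have proved only the lower bound.

## 4 Comparison with Existing Clustering Criteria

We close with two worst-case examples. They show the limits of the criteria in [11] and do not conflict with the speedups measured there.

### 4.1 Normalized cut on the thresholded matrix

Fix $\lambda\le1/32$. Take four groups $U_1,\dots,U_4$ of size $q\ge6$, and put $\eta=\lambda/q$. Let $S$ have unit diagonal and the following off-diagonal entries:

- $1/2$ within each group;
- $\lambda+\eta$ between $U_1$ and $U_2$, and between $U_3$ and $U_4$;
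- $3\lambda/2$ on a single pair between $U_1$ and $U_3$;
- zero elsewhere.

This matrix is positive definite. Under the weights $(|S_{ij}|-\lambda)_+^2$ of [11], the split $U_1\cup U_2$ cuts weight $\lambda^2/4$, and its two sides have equal volume. Every other split cuts at least $\lambda^2$. So this split minimizes both the cut and the normalized cut. As in (17), its gap is at least $\lambda^2/5$.

Now consider $T=U_1\cup U_3$. By Theorem 1, $\bar W=\bar\Theta^{-1}$ is block-diagonal with blocks $T,U_2,U_4$. Put $z_k=\bar W\mathbf 1_{U_k}/q$. Its entries have magnitude at most $1+\lambda$, and they are at least $1/2-\lambda$ on $U_k$.

Add $5\eta(z_1z_2^\top+z_3z_4^\top)$ and its transpose to $\bar W$. The new entries have magnitude at most $\lambda$, and they are at least $\eta$ on $U_1\times U_2$ and $U_3\times U_4$. After whitening the two diagonal blocks, the new off-diagonal block has Frobenius norm at most $11\eta$. The matrix is thus feasible for the full dual problem, and its log-determinant has dropped by at most $242\eta^2$.

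Hence $g(T)\le242\lambda^2/q^2$. Exact normalized cut loses a factor $\Omega(p^2)$, the square of the ratio in Theorem 5(a).

### 4.2 The within-cluster ratio

Partitions are evaluated in [11] by the fraction of $\sum_{i\ne j}(\Theta^*_{ij})^2$ that stays inside clusters. In the construction of Theorem 4 this sum is at least $p/144$. A union of blocks cuts at most $2m$ of it, so its within-cluster ratio is at least $1-15/N$.

In a NO instance, every balanced union of blocks nevertheless has $\|\bar\Theta-\Theta^*\|_F^2=\Omega(p)$. A partition can therefore retain almost all of the solution's mass and still produce a starting point with constant mean squared error per variable.
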